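# Nesterov Momentum with an Armijo Safeguard: the Optimal Convex Rate Is $k^{-3/2}$ for Step $1/L$ and $|\beta_k|\le 1$

Claude

*Autonomous unpublished manuscript*

## Abstract

The momentum trust-region algorithm of Saavedra and Dalmau extrapolates along its last displacement only as far as an Armijo test allows. We determine how much acceleration survives this safeguard when the objective is convex with $L$-Lipschitz gradient, the model Hessian is $LI$, the radius is inactive, and the momentum coefficients lie in $[-1,1]$. With a damped first trial in the backtracking and scheduled resets, the error after $k$ iterations is $O(k^{-3/2})$ in every dimension. No choice of coefficients that passes the test has a better worst-case rate. For strongly convex functions with large condition number $\kappa$, the optimal complexity is $\Theta(\kappa^{2/3}\log(1/\epsilon))$. We also show that Nesterov's method with step $1/L$ and function or gradient restart can need $\Omega(\kappa^{2/3})$ iterations to reduce the error by a constant factor. These heuristics therefore do not preserve its optimal rate.

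## 1 Introduction

We study the problem

$$f^*=\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ has an $L$-Lipschitz gradient. A trust-region method obtains its step from a quadratic model restricted to a ball. Saavedra and Dalmau [16] center this model at a shifted point $\tilde x_k=x_k+\beta_kv_k$, where $v_k$ is the last accepted displacement. With $\tilde g_k=\nabla f(\tilde x_k)$, their sub-problem is

$$\min_{\|s\|\le\Delta_k}\ f(\tilde x_k)+\tilde g_k^\top s+\tfrac12s^\top B_ks. \tag{2}$$

For $B_k=LI$ and an inactive radius, this gives Nesterov's iteration [11], started from $v_0=0$:

$$\tilde x_k=x_k+\beta_kv_k,\qquad x_{k+1}=\tilde x_k-\tfrac1L\tilde g_k,\qquad v_{k+1}=x_{k+1}-x_k. \tag{3}$$

Nesterov prescribes $\beta_k$ in advance and lets the objective oscillate. In [16], $\beta_k$ must satisfy the Armijo condition [2]

$$f(x_k+\beta_kv_k)\le f_k+w\beta_kg_k^\top v_k, \tag{4}$$

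where $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $0<w<1$. The implementation reverses $v_k$ if it points uphill and then shrinks it until (4) holds. Thus

$$|\beta_k|\le1\qquad\text{and}\qquad f(\tilde x_k)\le f(x_k). \tag{5}$$

The analysis in [16] gives convergence to stationarity and leaves the complexity open.

On convex functions, iteration (3) has worst-case error $\Theta(k^{-1})$ without momentum [5] and $O(k^{-2})$ with Nesterov's coefficients. We ask where the safeguarded method lies between these rates.

The same question arises for the restart heuristics of O'Donoghue and Candès [14], which discard the momentum as soon as it appears to lead uphill. Their analysis concerns quadratics. Later results include conditional bounds for a variant [6], the rate $O(k^{-2})$ in dimension one [10], and linear convergence under strong convexity [3]. Optimal rates are known for scheduled restarts [15], which permit ascent. They are also known for monotone methods [4, 13] that keep an auxiliary sequence and so are not of the form (3). On the negative side, exact minimization over subspaces with short memory can fail to accelerate [7]. To our knowledge, neither a rate $O(k^{-\alpha})$ with $\alpha>1$ nor an obstruction to $O(k^{-2})$ was known for (3) under (5) on general smooth convex functions.

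For convex $f$ and iteration (3), we prove:

- a bound $O(k^{-3/2})$ for a damped version of the Armijo rule, and a complexity $O(\kappa^{2/3}\log(1/\epsilon))$ when the condition number $\kappa$ is known (Theorem 1);
- matching lower bounds for all coefficients satisfying (5), even if they are chosen with full knowledge of $f$ (Theorem 2); and
- lower bounds $\Omega(k^{-3/2})$ and $\Omega(\kappa^{2/3})$ for function restart, gradient restart, and every rule that keeps $f(x_k)$ nonincreasing, provided $\beta_k\in[0,1]$ (Theorem 3).

Section 2 states the algorithm, Section 3 proves the upper bound, and Section 4 constructs the worst-case examples.

## 2 The Algorithm

Let $f$ be convex with a minimizer $x^*$, and put $R=\|x_0-x^*\|$. With $B_k=LI$, the model in (2) majorizes $f$. Every step is then accepted, and the radius never shrinks. Under (5) we have $\|\tilde g_k\|^2\le2L(f_0-f^*)\le L^2R^2$, so any $\Delta_0\ge R$ leaves the constraint inactive. We make this choice and omit the radius from now on.

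We make two changes to the momentum rule of [16]. The backtracking starts from $1-1/\tau$ instead of $1$, and an uphill displacement is dropped instead of reversed. The run is divided into stages. Each stage starts from rest and uses a fixed $\tau$.

**Algorithm 1** Damped Armijo momentum.

**Require:** $f$, $x_0$, $L$; $w,\lambda\in(0,1)$; integers $m\ge0$, $M\ge2$; $\tau_+\in\{2,4,8,\dots\}\cup\{\infty\}$

1. Set $k\leftarrow0$.
2. **For** $j=1,2,\dots$, set $\tau\leftarrow\min\{2^j,\tau_+\}$, $\bar\beta\leftarrow1-1/\tau$ and $v_k\leftarrow0$, and **repeat** $M\tau^2$ times:
   - If $g_k^\top v_k<0$, let $\beta_k$ be the first of $\bar\beta,\lambda\bar\beta,\dots,\lambda^m\bar\beta$ that satisfies (4).
   - If $g_k^\top v_k\ge0$ or all trials fail, set $\beta_k\leftarrow0$.
   - Compute $\tilde x_k$, $x_{k+1}$ and $v_{k+1}$ by (3), and set $k\leftarrow k+1$.

Resetting $v_k$ is the same as choosing $\beta_k=0$, so the algorithm satisfies (3) and (5). Each iteration uses at most two gradients and $m+2$ function values.

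## 3 Convergence analysis

We work under the following assumptions.

**Assumption 1:** The function $f$ is convex, has an $L$-Lipschitz gradient, and attains its minimum at $x^*$.

**Assumption 2:** The function $f-\frac\mu2\|\cdot\|^2$ is convex for a given $\mu\in[0,L]$.

We write $\kappa=L/\mu$. The case $\mu=0$, $\kappa=\infty$ is included.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $\tau_+$ be the least power of two that is at least $\max\{2,\kappa^{1/3}\}$, with $\tau_+=\infty$ if $\mu=0$. There is $M_0$, depending only on $w$ and $\lambda$, such that Algorithm 1 with $M\ge M_0$ satisfies*

$$f(x_k)-f^*\le C\,\frac{LR^2}{k^{3/2}}\exp\!\big(-c\,k\,\kappa^{-2/3}\big)\qquad(k\ge1),$$

*where $C,c>0$ depend only on $M$.*

The difficulty is that one failed test can erase momentum built up over $\tau$ iterations. We construct a Lyapunov function that drops, at each failure, in proportion to the momentum accumulated.

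Scale $f$ so that $L=1$. By [12, Theorem 2.1.5],

$$\tfrac12\|\nabla f(z)-\nabla f(y)\|^2\le f(z)-f(y)-\nabla f(y)^\top(z-y)\le\tfrac12\|z-y\|^2. \tag{6}$$

Taking $z=\tilde x_k$ and $y=x_{k+1}$ gives

$$f_{k+1}\le f(\tilde x_k)-\tfrac12\|\tilde g_k\|^2-\tfrac12\|g_{k+1}\|^2. \tag{7}$$

If $\nabla f$ is $a$-Lipschitz with $a\le1$, convexity and the descent lemma give $f_{k+1}\le f_k+\beta_k\tilde g_k^\top v_k-(1-a/2)\|\tilde g_k\|^2$. Hence, for any real $\beta_k$,

$$f_{k+1}+\tfrac12\|v_{k+1}\|^2\le f_k+\tfrac12\beta_k^2\|v_k\|^2-\tfrac{1-a}2\|\tilde g_k\|^2. \tag{8}$$

**The Lyapunov function.** Consider one stage, renumbered as $x_0,\dots,x_K$ with $K=M\tau^2$ and $v_0=0$. Put $\Lambda=16\tau^2$ and

$$\Phi(x,p)=f(x)-f(p)-\frac{\|x-p\|^2}{2\Lambda},\qquad \Phi_\tau(x)=\max_p\Phi(x,p)\ge0. \tag{9}$$

Thus $\Phi_\tau$ is the gap between $f$ and its Moreau envelope [9]. Define

$$\sigma_0=0,\qquad b_k=\beta_k\sigma_k,\qquad\sigma_{k+1}=b_k+1\in[1,\tau].$$

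If $f$ were linear, we would have $v_k=-\sigma_k\nabla f$. So $\sigma_k$ measures the accumulated momentum.

We define comparison points backwards in time. Potentials that refer to the end of the run also appear in the analysis of methods that make gradients small [8]. Let $p_K$ maximize $\Phi(x_K,\cdot)$, and set

$$q_k=\frac{x_k-p_k}\Lambda,\qquad \tilde p_k=p_{k+1}+q_{k+1},\qquad \tilde q_k=\frac{\tilde x_k-\tilde p_k}\Lambda,\qquad p_k=\tilde p_k+b_k\tilde q_k.$$

Introduce the deviations

$$u_k=v_k+\sigma_kq_k,\qquad\tilde u_k=\beta_k(v_k+\sigma_k\tilde q_k),\qquad e_k=\tilde g_k-q_{k+1}.$$

Substitution in (3) gives

$$\begin{aligned}
&\tilde q_k=q_k+\tilde u_k/\Lambda=q_{k+1}+e_k/\Lambda, &&\tilde g_k-\tilde q_k=(1-1/\Lambda)e_k,\\
&\beta_ku_k=(1-b_k/\Lambda)\tilde u_k, &&u_{k+1}=\tilde u_k-(1+b_k/\Lambda)e_k.
\end{aligned} \tag{10}$$

Finally, let $\theta=\tau/\Lambda=1/(16\tau)$ and

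$$\begin{aligned}
D_k(z)&=f(z)-f(\tilde x_k)-\tilde g_k^\top(z-\tilde x_k),\\
H_k&=\tfrac12\|g_k\|^2-\Phi(x_k,p_k)/\Lambda,\\
\psi_k&=\Phi(x_k,p_k)+\tfrac12(1-4\theta)\|u_k\|^2.
\end{aligned}$$

Convexity gives $D_k\ge0$ and $f_k-f(p_k)\le\Lambda g_k^\top q_k$. The latter implies $H_k\ge\frac12\|g_k-q_k\|^2$.

**Lemma 1.** *For any coefficients $\beta_k\in[0,1-1/\tau]$, the decrease $d_k=\psi_k-\psi_{k+1}$ satisfies*

$$d_k\ge\tfrac14(1-\beta_k)\|u_k\|^2+D_k(x_k)+\frac{b_k}\Lambda D_k(\tilde p_k)+H_{k+1}\ge0. \tag{11}$$

*Proof.* We treat the momentum step first. The point $p_k$ lies on the segment from $\tilde p_k$ to $\tilde x_k$, at the fraction $b_k/\Lambda$. Therefore

$$\begin{aligned}
f(\tilde x_k)-f_k&=\beta_k\tilde g_k^\top v_k-D_k(x_k),\\
f(p_k)-f(\tilde p_k)&\le\frac{b_k}\Lambda\big(f(\tilde x_k)-f(\tilde p_k)\big)=b_k\tilde g_k^\top\tilde q_k-\frac{b_k}\Lambda D_k(\tilde p_k),\\
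\tfrac\Lambda2\big(\|q_k\|^2-\|\tilde q_k\|^2\big)&=-\tilde q_k^\top\tilde u_k+\frac{\|\tilde u_k\|^2}{2\Lambda}.
\end{aligned}$$

Adding these relations and using (10),

$$\Phi(\tilde x_k,\tilde p_k)-\Phi(x_k,p_k)\le\Big(1-\frac1\Lambda\Big)e_k^\top\tilde u_k+\frac{\|\tilde u_k\|^2}{2\Lambda}-D_k(x_k)-\frac{b_k}\Lambda D_k(\tilde p_k). \tag{12}$$

For the gradient step, $\tilde p_k$ lies on the segment from $p_{k+1}$ to $x_{k+1}$, at the fraction $1/\Lambda$. So

$$\begin{aligned}
f(\tilde p_k)-f(p_{k+1})&\le\Phi(x_{k+1},p_{k+1})/\Lambda+\tfrac12\|q_{k+1}\|^2,\\
\tfrac\Lambda2\big(\|\tilde q_k\|^2-\|q_{k+1}\|^2\big)&=q_{k+1}^\top e_k+\frac{\|e_k\|^2}{2\Lambda}.
\end{aligned}$$

Adding (7) and writing $\tilde g_k=q_{k+1}+e_k$,

$$\Phi(x_{k+1},p_{k+1})-\Phi(\tilde x_k,\tilde p_k)\le-H_{k+1}-\tfrac12\Big(1-\frac1\Lambda\Big)\|e_k\|^2. \tag{13}$$

The terms of (12) and (13) that contain $e_k$ or $\tilde u_k$ sum to

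$$T=\tfrac12\|\tilde u_k\|^2-\tfrac12(1-1/\Lambda)\|\tilde u_k-e_k\|^2.$$

By (10), $\|u_{k+1}\|\le(1+\theta)\|\tilde u_k-e_k\|+\theta\|\tilde u_k\|$. The Cauchy–Schwarz inequality then gives

$$\|u_{k+1}\|^2\le(1+2\theta)\big[(1+\theta)\|\tilde u_k-e_k\|^2+\theta\|\tilde u_k\|^2\big].$$

Hence $(1-1/\Lambda)\|\tilde u_k-e_k\|^2\ge(1-4\theta)\|u_{k+1}\|^2-\theta\|\tilde u_k\|^2$. Also $\|\tilde u_k\|\le\beta_k\|u_k\|/(1-\theta)$, and $(1+\theta)/(1-\theta)^2\le1+4\theta$. Consequently,

$$T\le\tfrac12(1+4\theta)\beta_k^2\|u_k\|^2-\tfrac12(1-4\theta)\|u_{k+1}\|^2.$$

Since $8\theta\le(1-\beta_k)/2$, we have $(1-4\theta)-(1+4\theta)\beta_k^2\ge(1-\beta_k)/2$. This proves (11). □

**Lemma 2.** *Let $F=f_0-f^*$ be the error at the start of the stage. If $M\ge M_0(w,\lambda)$, then*

$$\Phi_\tau(x_K)\le\frac1{200}\Big(\Phi_\tau(x_0)+\frac F\tau\Big),\qquad \|x_K-x^*\|^2\le\|x_0-x^*\|^2+4\tau^2F. \tag{14}$$

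*Proof.* In this proof, $C$ denotes constants that depend only on $w$ and $\lambda$. Put $Q=\Phi_\tau(x_K)/\Lambda$. Since $u_0=0$, Lemma 1 gives

$$\psi_k\ge\Lambda Q\quad(0\le k\le K),\qquad\sum_kd_k\le\Phi_\tau(x_0). \tag{15}$$

Fix $2\le k\le K-1$ and let $\delta_k=d_{k-2}+d_{k-1}+d_k$. We drop the index $k-1$ from $D$, $e$, $\tilde x$, $\tilde g$, $\tilde p$ and $\tilde q$. By (10),

$$(1-1/\Lambda)e=(\tilde g-g_{k-1})+(g_{k-1}-q_{k-1})-\tilde u_{k-1}/\Lambda.$$

The squared norms of the three terms are at most $2D(x_{k-1})$, $2H_{k-1}$ and $4\|u_{k-1}\|^2/\Lambda^2$. So (11) yields

$$\|e\|^2+\|g_k-q_k\|^2\le C\delta_k,\qquad\|u_k\|^2\le\frac{4\delta_k}{1-\beta_k}\le4\tau\delta_k. \tag{16}$$

*Step 1: a bound for every iteration.* Let $h=-\tilde g^\top v_k$. By (6),

$$f_k-f(p_k)=\Lambda\tilde g^\top q_k+D(x_k)-D(p_k)\le\Lambda\tilde g^\top q_k+\|q_k\|^2+\|e\|^2.$$

Combined with $\psi_k\ge\Lambda Q$, this gives

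$$\tilde g^\top q_k\ge Q+\tfrac14\|q_k\|^2-(\|e\|^2+\|u_k\|^2)/\Lambda.$$

Now $h=\sigma_k\tilde g^\top q_k-(q_k+e)^\top u_k$ and $1\le\sigma_k\le\Lambda/32$. Young's inequality gives

$$h\ge\sigma_kQ+\tfrac18\|q_k\|^2-\|e\|^2-3\|u_k\|^2. \tag{17}$$

On the other hand,

$$f_{k-1}-f_k=h+D(x_{k-1})-D(x_k). \tag{18}$$

By (5)–(7), $D(x_k)\le\frac12\|\tilde g\|^2\le f_{k-1}-f_k$. Thus $h\le2(f_{k-1}-f_k)$, and (16)–(17) give

$$\sigma_kQ\le2(f_{k-1}-f_k)+C\tau\delta_k. \tag{19}$$

*Step 2: a stronger bound when $\beta_k<\bar\beta$.* In this case $\beta_k\le\lambda$, so $\|u_k\|^2\le C\delta_k$. Let $z=x_k+\bar\beta v_k$. Either the first trial failed or $g_k^\top v_k\ge0$. In both cases, using convexity,

$$f(z)-f_k\ge w\bar\beta g_k^\top v_k\ge-w\bar\beta(f_{k-1}-f_k).$$

Insert $f(z)-f_k=-\bar\beta h+D(z)-D(x_k)$ and (18) to obtain

$$(1-w)\bar\beta h\le D(z)+D(x_{k-1})\le D(z)+\delta_k. \tag{20}$$

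It remains to bound $D(z)$. Let $t=1+\bar\beta\sigma_k$, so that $t\le\min\{b_{k-1}+2,\Lambda\}$. The point $z^\circ=\tilde x-t\tilde q$ lies on the segment from $\tilde x$ to $\tilde p$, and (10) gives

$$z-z^\circ=\bar\beta u_k-(1-t/\Lambda)e.$$

Since $D$ is nonnegative with 1-Lipschitz gradient, $\|\nabla D\|^2\le2D$. Using also convexity, $D(\tilde x)=0$ and (11), we find

$$D(z)\le2D(z^\circ)+\|z-z^\circ\|^2\le\frac{2t}\Lambda D(\tilde p)+C\delta_k\le\frac4\Lambda D(\tilde p)+C\delta_k.$$

By (13), $\Phi(\tilde x,\tilde p)\ge\Phi(x_k,p_k)$. Hence

$$\frac{D(\tilde p)}\Lambda=\tilde g^\top\tilde q-\tfrac12\|\tilde q\|^2-\frac{\Phi(\tilde x,\tilde p)}\Lambda\le\tfrac12\|\tilde g\|^2-\tfrac12\|g_k\|^2+H_k.$$

Both $\tilde g$ and $g_k$ are within $C\sqrt{\delta_k}$ of $q_k$, by (16). Therefore $D(z)\le C\delta_k+C\sqrt{\delta_k}\,\|q_k\|$. Substitute this in (20), recall that $\bar\beta\ge1/2$, and compare with (17). The term $\frac18\|q_k\|^2$ absorbs the mixed term, leaving

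$$\sigma_kQ\le C\delta_k. \tag{21}$$

*Step 3: summation.* Use (19) when $\beta_k=\bar\beta$ and (21) otherwise. In either case,

$$(1-\beta_k)\sigma_kQ\le\frac2\tau(f_{k-1}-f_k)+C\delta_k.$$

Since $(1-\beta_k)\sigma_k=1+\sigma_k-\sigma_{k+1}$, summing over $k$ and using (15) gives

$$(K-2-\tau)Q\le2F/\tau+C\Phi_\tau(x_0).$$

Here $K-2-\tau\ge M\tau^2/2$ and $\Phi_\tau(x_K)=16\tau^2Q$. The first inequality in (14) follows for large $M$.

For the second, let $r_k=\|x_k-x^*\|^2$ and $r_{-1}=r_0$. A gradient step does not increase the distance to $x^*$, so

$$r_{k+1}\le\|\tilde x_k-x^*\|^2=r_k+\beta_k(r_k-r_{k-1})+\beta_k(1+\beta_k)\|v_k\|^2.$$

Summing the positive parts of the increments, as in [1], gives $r_K-r_0\le2\tau\sum_{k<K}\|v_k\|^2$. By (8), the last sum is at most $2\tau F$. □

*Proof of Theorem 1.* Convexity gives

$$\Phi_{2\tau}(x)\le4\Phi_\tau(x),\qquad f(x)-f^*\le\tau\Phi_\tau(x)+\frac{\|x-x^*\|^2}{32\tau^3}. \tag{22}$$

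For the first inequality, replace $p$ by $x+(p-x)/4$ in (9). For the second, take $p=x+(x^*-x)/\tau$.

Let stage $j$ start at $X_j$ with parameter $\tau_j$. Write $F_j=f(X_j)-f^*$ and $P_j=\Phi_{\tau_j}(X_j)$. Define $R_1=R$ and $R_{j+1}^2=(1+36\cdot2^{-j})R_j^2$, so that $R_j\le CR$ for all $j$. We claim that, while $2^j\le\tau_+$,

$$\|X_j-x^*\|\le R_j,\qquad P_j\le8R_j^2/\tau_j^4,\qquad F_j\le9R_j^2/\tau_j^3. \tag{23}$$

The third bound follows from the first two and (22). The first two hold for $j=1$, since $P_1\le F_1\le R^2/2$. If (23) holds for $j$, then (14) and (22) give $\|X_{j+1}-x^*\|\le R_{j+1}$ and

$$P_{j+1}\le\frac{4\cdot17}{200}\,\frac{R_j^2}{\tau_j^4}\le\frac{8R_j^2}{(2\tau_j)^4}.$$

This proves the claim. During these stages $k\le2M\tau_j^2$, $k\kappa^{-2/3}\le8M$ and $f_k-f^*\le F_j$, so the theorem holds. This settles the case $\mu=0$.

Now let $\mu>0$, $\tau_+=2^J$ and $j\ge J$. Strong convexity gives $\|X_j-x^*\|^2\le2\tau_+^3F_j$, so (22) yields $F_j\le2\tau_+P_j$. By (14), $P_{j+1}\le P_j/2$. Thus

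$$F_j\le CR^2\tau_+^{-3}\,2^{-(j-J)}.$$

In stage $j$ we have $k\le(j-J+2)M\tau_+^2$, and $\tau_+\le2\kappa^{1/3}$. Half of the exponential decay absorbs the factor $(k/\tau_+^2)^{3/2}$, which gives the stated bound. □

## 4 Worst-case examples

We now show that Theorem 1 is sharp. In this section $c$, $C$ and $\kappa_0$ denote positive absolute constants.

**Theorem 2.** *Let $L>0$, $\kappa\in[\kappa_0,\infty]$ and $K\ge1$. There are a function $f$ satisfying Assumptions 1 and 2 with $\mu=L/\kappa$, and a point $x_0\ne x^*$, such that every run of (3) obeying (5) has*

$$f(x_K)-f^*\ge c\,\frac{LR^2}{K^{3/2}}\exp\!\big(-CK\kappa^{-2/3}\big).$$

*For $\kappa=\infty$, the dimension is $O(\sqrt K)$.*

By Theorems 1 and 2, the best worst-case number of iterations to reach the error $\epsilon\mu R^2$ under (5) is $\Theta(\kappa^{2/3}\log(1/\epsilon))$, for large $\kappa$ and small $\epsilon$.

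**Theorem 3.** *Let $L>0$ and $\kappa\in[\kappa_0,\infty)$. There are a function $f$ satisfying Assumptions 1 and 2 with $\mu=L/\kappa$, in dimension at most $\kappa^{1/3}$, and a point $x_0\ne x^*$ with the following property. Suppose that a run of (3) has $\beta_k\in[0,1]$, and that $\beta_{k+1}=0$ whenever both*

$$f(x_{k+1})>f(x_k)\qquad\text{and}\qquad\tilde g_k^\top v_{k+1}>0. \tag{24}$$

*Then*

$$f(x_k)-f^*\ge c\,(f(x_0)-f^*)\ge\frac{c\,LR^2}{2\kappa}\qquad\text{for all }k\le c\,\kappa^{2/3}.$$

Function restart acts on the first inequality in (24), and gradient restart on the second [14]. Both are covered, as is every run with $\beta_k\in[0,1]$ and nonincreasing $f(x_k)$. Choosing $\kappa=CK^{3/2}$ gives the lower bound $cLR^2K^{-3/2}$ at iteration $K$.

**Test functions.** We may take $L=1$. For a large integer $N$ and $\eta\in[0,1/2]$, put

$$\gamma=N^{-3},\qquad a=1-\eta,\qquad\omega_i=(1-1/N)^i.$$

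Define

$$f(x)=\sum_{i=1}^n\omega_i\,\varphi_i(z^i),\qquad z^i=\frac{x^i}{\sqrt{\omega_i}},\qquad\varphi_i(z)=\frac\gamma2z^2+\frac{a-\gamma}2(\omega_i-z)_+^2,$$

and start from $z^i_0=1$. The function is $\gamma$-strongly convex with $a$-Lipschitz gradient. The coordinates slide down a gentle slope together, and they meet stiff walls one at a time.

The minimizer of $\varphi_i$ is $m_i=(1-\gamma/a)\omega_i\ge\omega_i-2\gamma$. Since $\sum_i\omega_i\le N$, we have $R^2\le N$ and $f_0-f^*\le\gamma N/2$. Iteration (3) acts on each coordinate by $\tilde z^i_k=z^i_k+\beta_k(z^i_k-z^i_{k-1})$ and

$$z^i_{k+1}=\begin{cases}(1-\gamma)\tilde z^i_k,&\tilde z^i_k\ge\omega_i,\\ m_i+\eta(\tilde z^i_k-m_i),&\tilde z^i_k\le\omega_i.\end{cases} \tag{25}$$

We write $\pi^i_k=(m_i-\tilde z^i_k)_+$ for the overshoot.

Until it meets its wall, each coordinate follows the scalar sequence

$$\zeta_0=1,\quad t_0=0,\qquad\tilde\zeta_k=\zeta_k-\beta_kt_k,\qquad\zeta_{k+1}=(1-\gamma)\tilde\zeta_k,$$

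whose speed is $t_{k+1}=\zeta_k-\zeta_{k+1}=(1-\gamma)\beta_kt_k+\gamma\zeta_k$. Applying (8) to $\gamma\zeta^2/2$ shows that

$$t_k^2+\gamma\zeta_k^2\quad\text{is nonincreasing.} \tag{26}$$

*Proof of Theorem 2.* Take $\eta=0$. Let $\ell=(1-20/N^2)^K$, and let $n$ be the least integer with $\omega_n\le\ell/4$.

*Step 1: the trajectory.* As long as $\zeta_k>m_n$, we have $z^i_k=\max\{\zeta_k,m_i\}$, and for $k\ge1$ also $t_k>0$ and $\beta_k\ge0$. This follows by induction from (25). Indeed, a negative $\beta_k$ would move no coordinate towards its minimizer and would move the last coordinate strictly away from it, contrary to (5).

A coordinate with $m_j\ge\zeta_k$ has $\varphi_j(\tilde z_k^j)-\varphi_j(z^j_k)=\frac12(\pi^j_k)^2$. For $m_j<\zeta_k$, the bound $\varphi_j'(z)\le\gamma z$ gives

$$\varphi_j(\tilde z^j_k)-\varphi_j(z^j_k)\ge\tfrac12(\pi^j_k)^2-\gamma\zeta_k\beta_kt_k.$$

Suppose that $m_j\ge\zeta_k$ for all $j<i$. Since $\sum_{j\ge i}\omega_j\le N\omega_i$, the test (5) implies

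$$(\pi^i_k)^2\le2N^{-2}\zeta_k\,\beta_kt_k. \tag{27}$$

*Step 2: each wall forces a slowdown.* Suppose that $\zeta_l>m_i\ge\zeta_{l+1}>m_n$, where $i$ is the least index with $m_i<\zeta_l$. We call $l$ a crossing, and claim that

$$t_{l+2}\le14\zeta_l/N^2. \tag{28}$$

Put $U=2\zeta_l/N^2$. If $\beta_lt_l\le4U$, then $t_{l+2}\le4U+2\gamma\zeta_l\le5U$. Otherwise (27) gives $\pi^i_l\le\beta_lt_l/2$, and so

$$\zeta_l-m_i\ge\tfrac12\beta_lt_l\ge\tfrac25t_{l+1}.$$

At the next iteration, $\pi^i_{l+1}=\beta_{l+1}(\zeta_l-m_i)\ge\frac25\beta_{l+1}t_{l+1}$. A second use of (27) gives $\beta_{l+1}t_{l+1}\le25U/4$. Hence $t_{l+2}\le7U$, which is (28).

*Step 3: a speed limit.* We prove by induction that

$$t_{k+1}\le20\zeta_k/N^2\qquad(k<K). \tag{29}$$

Assume this for all smaller indices. Then $\zeta_k\ge\ell>m_n$, and each earlier step has crossed at most one $m_i$.

Let $l\le k-2$ be the last crossing in that range, say of $m_i$. Then $\zeta_{k-1}>m_{i+1}$, and for large $N$,

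$$\frac{\zeta_l}{\zeta_k}\le\Big(1-\frac{20}{N^2}\Big)^{-2}\Big(1-\frac1N\Big)^{-1}\le1+\frac2N.$$

By (26) and (28),

$$t_k^2\le t_{l+2}^2+\gamma(\zeta_l^2-\zeta_k^2)\le(15^2+5)\zeta_k^2/N^4.$$

If there is no such crossing, then likewise $1\le(1+2/N)\zeta_k$, and $t_k^2\le\gamma(1-\zeta_k^2)\le5\zeta_k^2/N^4$. In both cases, $t_{k+1}\le t_k+\gamma\zeta_k$ proves (29).

*Step 4: the error.* By (29), $\zeta_K\ge\ell$. The indices $i\le n$ with $\omega_i\le\ell/2$ have total weight $\sum\omega_i\ge N\ell/8$. Each of them has $z^i_K-m_i\ge\ell/2$. Strong convexity gives

$$f(x_K)-f^*\ge\frac{\gamma N\ell^3}{64}\ge\frac{R^2}{64N^3}\exp(-120K/N^2).$$

Let $N_0$ be an integer beyond which these estimates hold. Take $\kappa_0\ge N_0^3$ and $N=\lfloor\min\{\kappa^{1/3},N_0\sqrt K\}\rfloor$. Then $\gamma\ge\max\{1/\kappa,cK^{-3/2}\}$ and $K/N^2\le4(1+K\kappa^{-2/3})$, which gives the stated bound. The dimension is $n=O(N+K/N)$. □

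*Proof of Theorem 3.* Take $n=N=\lfloor\kappa^{1/3}\rfloor$ and $\eta=1/5000$. All weights lie in $[1/4,1]$. Coordinates can now rebound from their walls, and a rebound could hide a later collision from the test (24). We show that the rebounds carry too little energy to do this often.

*Step 1: collision times.* Let $k_i$ be the first $k$ with $\tilde\zeta_k<\omega_i$, and let $I=\lfloor N/2\rfloor$. It suffices to prove $k_I\ge cN^2$. Indeed, for $k\le k_I$ every coordinate $i\ge3N/4$ satisfies $z^i_k-m_i\ge m_I-m_i\ge c$. Hence $f_k-f^*\ge c\gamma N\ge c(f_0-f^*)$.

We may therefore assume $k_I+3\le N^2/40$. Up to that time, $0\le t_k\le k\gamma\le1/(40N)$. Consecutive walls are between $1/(4N)$ and $1/N$ apart, and $\zeta_{k_i}\ge m_i$. With the convention $k_0=-3$, it follows that

$$k_{i+1}\ge k_i+3,\qquad\omega_i-\frac1{8N}\le\zeta_{k_i+3}\le\omega_i\qquad(0\le i\le I).$$

For $1\le i\le I$, put

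$$V_i^2=t_{k_{i-1}+3}^2+4N^{-4},\qquad W=\sum_{i=1}^IV_i^2.$$

Between times $k_{i-1}+3$ and $k_i+3$, the sequence $\zeta_k$ travels a distance between $1/(8N)$ and $2/N$. By (26), its speed there is at most $V_i$. Jensen's inequality gives

$$k_I+3\ge\sum_{i=1}^I\frac1{8NV_i}\ge\frac{I^{3/2}}{8N\sqrt W}. \tag{30}$$

It remains to prove $W\le CN^{-3}$.

*Step 2: one collision.* Fix $1\le i\le I$ and let $l=k_i$. Write $\xi_k=z^i_k-m_i$ and $\tilde\xi_k=\tilde z^i_k-m_i$. We have

$$0\le\xi_l\le2V_i,\qquad-V_i\le\tilde\xi_l\le2\gamma,\qquad\xi_{l+1}=\eta\tilde\xi_l\le\xi_l.$$

Consequently,

$$\beta_lt_l\le(\xi_l-\xi_{l+1})+\pi^i_l,\qquad\beta_{l+1}(\xi_l-\xi_{l+1})=\xi_{l+1}-\tilde\xi_{l+1}\le2\gamma+\pi^i_{l+1}.$$

Using $t_{k+1}\le\beta_kt_k+\gamma$ three times, we obtain

$$t_{l+3}\le\pi^i_l+\pi^i_{l+1}+5\gamma. \tag{31}$$

Next, $\tilde z^i_{l+1}\le z^i_{l+1}\le\omega_i$ and $|\tilde\xi_{l+1}|\le3V_i$. So (25) gives $|\xi_{l+1}|\le\eta V_i$ and $|\xi_{l+2}|\le3\eta V_i$. The energy of this coordinate at time $l+2$ is therefore

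$$\varphi_i(z^i_{l+2})-\varphi_i(m_i)+\tfrac12(\xi_{l+2}-\xi_{l+1})^2\le13\eta^2V_i^2.$$

Apply (8) to $\varphi_i$, and use $|\varphi_i'(\tilde z^i_k)|\ge\pi^i_k/2$. This yields

$$\sum_{k\ge k_i+2}(\pi^i_k)^2\le104\eta V_i^2,\qquad|z^i_{k+1}-z^i_k|\le3V_i\quad(k\ge k_i), \tag{32}$$

where the second bound for $k=k_i$ comes directly from the estimates on $\xi_l$ and $\xi_{l+1}$.

*Step 3: what the test implies.* By (8), $|z^j_k|\le1$ and $\tilde z^j_k\le2$ throughout the run. Decompose

$$\varphi_j(z)=\tfrac a2(m_j-z)_+^2+\varphi_j(\max\{z,m_j\}).$$

The second term is $2\gamma$-Lipschitz for $z\le2$. By (25), $(m_j-z^j_{k+1})_+=\eta\pi^j_k$. Omitting the coordinate index, we obtain for $k\ge1$

$$\begin{aligned}
\varphi(z_{k+1})-\varphi(z_k)&\ge\tfrac12a\eta^2(\pi_k^2-\pi_{k-1}^2)-2\gamma|z_{k+1}-z_k|,\\
\varphi'(\tilde z_k)(z_{k+1}-z_k)&\ge a\eta\,\pi_k(\pi_k-\pi_{k-1})-2\gamma|z_{k+1}-z_k|.
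\end{aligned}$$

Note that $\pi_k(\pi_k-\pi_{k-1})\ge\frac12(\pi_k^2-\pi_{k-1}^2)$. Let $\Pi_k=\sum_j\omega_j(\pi^j_k)^2$. If $\beta_{k+1}>0$, one of the inequalities in (24) fails. Summing the corresponding line with weights $\omega_j$ gives

$$\Pi_k\le\Pi_{k-1}+\frac{8\gamma}{\eta^2}\sum_j|z^j_{k+1}-z^j_k|. \tag{33}$$

*Step 4: summing over collisions.* Let $l=k_i$ again. If $\beta_{l+1}=0$ or $\beta_{l+2}=0$, then $t_{l+3}\le2\gamma$. Otherwise (33) holds for $k=l$ and $k=l+1$. At these two steps, the coordinates $j>i$ move by at most $V_i$, and the others obey (32). Also, (31) gives $t_{l+3}^2\le12(\Pi_l+\Pi_{l+1})+75\gamma^2$. In all cases,

$$t_{k_i+3}^2\le24\,\Pi_{k_i-1}+C\gamma\Big(NV_i+\sum_{j\le I}V_j\Big)+75\gamma^2.$$

Only coordinates $j<i$ contribute to $\Pi_{k_i-1}$. The times $k_i-1$ are distinct and, for such $j$, at least $k_j+2$. So (32) gives $\sum_i\Pi_{k_i-1}\le104\eta W$. Summing over $i$ and using $\sum_iV_i\le\sqrt{NW}$,

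$$W\le2496\,\eta W+CN^{-3/2}\sqrt W+CN^{-3}.$$

Since $2496\,\eta<1/2$, we conclude that $W\le CN^{-3}$. Now (30) gives $k_I\ge cN^2$. □

**Discussion.** The examples explain the exponent. They have about $N$ walls per halving of the error. The test limits the momentum after a typical wall to about $N$ gradient steps, so reaching the next wall takes about $N$ iterations. This makes $N^2$ iterations at condition number $N^3$. Lemma 2 shows that no convex function can obstruct Algorithm 1 by more than a constant factor beyond this.

Nesterov's own coefficients lie in $[0,1]$ and use the same step $1/L$. The loss from $\kappa^{1/2}$ to $\kappa^{2/3}$ is therefore caused by the test alone.

**Limitations.** The results concern convex objectives and the model $B_k=LI$ with an inactive radius. They do not cover the exact-Hessian and BFGS models used in the experiments of [16]. The lower bounds need $|\beta_k|\le1$, as in the implementation of [16], although its pseudocode permits larger values. They also need a dimension that grows with $K$ or $\kappa$. The constants, including $M_0$, are large and have not been optimized.

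## 5 Conclusion

On smooth convex functions, with step $1/L$ and $|\beta_k|\le1$, an Armijo test on the momentum displacement allows the rate $k^{-3/2}$ and no better. Momentum can thus provably improve on the classical method while keeping every step a descent step, but under this test it cannot recover Nesterov's rate. The function and gradient restart heuristics are subject to the same barrier.

**Future work.** Three questions remain open here:

1. Can coefficients larger than one restore the rate $k^{-2}$ under the descent test?
2. Do the undamped Armijo rule and the restart heuristics attain $k^{-3/2}$ without a cap on the momentum?
3. Does Lemma 1 extend to model Hessians that vary with $k$?

## References

[1] F. Alvarez and H. Attouch, *An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping*, Set-Valued Analysis, 9 (2001), pp. 3–11.

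[2] L. Armijo, *Minimization of functions having Lipschitz continuous first partial derivatives*, Pacific Journal of Mathematics, 16 (1966), pp. 1–3.

[3] C. Bao, L. Chen, J. Li, and Z. Shen, *Accelerated gradient methods with gradient restart: Global linear convergence*, arXiv:2401.07672, 2024.

[4] A. Beck and M. Teboulle, *Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems*, IEEE Transactions on Image Processing, 18 (2009), pp. 2419–2434.

[5] Y. Drori and M. Teboulle, *Performance of first-order methods for smooth convex minimization: A novel approach*, Mathematical Programming, 145 (2014), pp. 451–482.

[6] P. Giselsson and S. Boyd, *Monotonicity and restart in fast gradient methods*, in 53rd IEEE Conference on Decision and Control, 2014.

[7] I. Kuruzov, I. Dorofeev, and A. Gasnikov, *Forgetting matters: When subspace optimization accelerates without the strong convexity parameter*, arXiv:2611.00727, 2026.

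[8] J. Lee, C. Park, and E. K. Ryu, *A geometric structure of acceleration and its role in making gradients small fast*, in Advances in Neural Information Processing Systems 34, 2021.

[9] J.-J. Moreau, *Proximité et dualité dans un espace hilbertien*, Bulletin de la Société Mathématique de France, 93 (1965), pp. 273–299.

[10] W. M. Moursi, V. Pavlovic, and S. A. Vavasis, *Accelerated gradient descent: A guaranteed bound for a heuristic restart strategy*, arXiv:2310.07674, 2023.

[11] Y. E. Nesterov, *A method of solving a convex programming problem with convergence rate $O(1/k^2)$*, Soviet Mathematics Doklady, 27 (1983), pp. 372–376.

[12] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[13] Y. Nesterov, A. Gasnikov, S. Guminov, and P. Dvurechensky, *Primal–dual accelerated gradient methods with small-dimensional relaxation oracle*, Optimization Methods and Software, 36 (2021), pp. 773–810.

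[14] B. O'Donoghue and E. Candès, *Adaptive restart for accelerated gradient schemes*, Foundations of Computational Mathematics, 15 (2015), pp. 715–732.

[15] V. Roulet and A. d'Aspremont, *Sharpness, restart, and acceleration*, SIAM Journal on Optimization, 30 (2020), pp. 262–289.

[16] J. Saavedra and O. Dalmau, *A momentum trust-region algorithm for unconstrained optimization*, preprint, August 2026.
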